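# A Short Proof of the Minimax Lower Bound for Maximum Mean Discrepancy with Radial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Tolstikhin, Sriperumbudur and Schölkopf (2016) states that Maximum Mean Discrepancy (MMD) with a radial universal kernel cannot be estimated faster than $\max\{n^{-1/2},m^{-1/2}\}$ over smooth densities on $\mathbb R^d$, with an explicit constant free of $d$. We prove this theorem by changing the weights in a mixture of two Gaussians. The proof uses dominated convergence once and the Cauchy–Schwarz inequality once, and it quotes no lower bounding theorem. It holds for all sample sizes, improves both constants of the original statement, and determines the minimax risk up to an absolute factor for every radial kernel. It also closes a gap in the original argument.

## 1 Introduction

Many nonparametric methods compare probability measures through their images in a Reproducing Kernel Hilbert Space (RKHS). Let $k$ be a bounded continuous positive definite kernel on $\mathbb R^d$ with RKHS $\mathcal H$. The *kernel mean* of a Borel probability measure $P$ is $\mu_P:=\int k(\cdot,x)\,dP(x)$, and the *Maximum Mean Discrepancy* [4] is

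$$\mathrm{MMD}_k(P,Q):=\|\mu_P-\mu_Q\|_{\mathcal H}.$$

We consider *radial* kernels of Schoenberg's form [6],

$$k(x,y)=\int_{[0,\infty)}e^{-t\|x-y\|^2}\,d\nu(t),\tag{1}$$

where $\nu$ is a finite non-negative Borel measure. Throughout, $\mathcal P$ is the set of probability measures on $\mathbb R^d$ that have an infinitely differentiable density.

**Estimation of kernel mean.** Tolstikhin, Sriperumbudur and Muandet [7] showed that the minimax rate for estimating $\mu_P$ from $n$ observations is $n^{-1/2}$. For discrete distributions they compare two measures carried by the same two points [7, Theorem 1]. For the class $\mathcal P$ they compare Gaussians with different means, and they use exponentially many of them to obtain a constant that does not decay with $d$ [7, Theorem 8].

**Estimation of MMD.** Suppose now that we observe independent i.i.d. samples $(X_i)_{i=1}^n$ from $P$ and $(Y_j)_{j=1}^m$ from $Q$. The main result of Tolstikhin, Sriperumbudur and Schölkopf [8, Theorem 2] is the following. If $\nu([t_0,t_1])\ge\beta>0$ for some $0<t_0\le t_1<\infty$, then

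$$\inf_{\hat F_{n,m}}\sup_{P,Q\in\mathcal P}P^n\times Q^m\left\{\big|\mathrm{MMD}_k(P,Q)-\hat F_{n,m}\big|\ge\frac1{20}\sqrt{\frac{\beta t_0}{t_1e}}\max\Big\{\frac1{\sqrt n},\frac1{\sqrt m}\Big\}\right\}\ge\frac1{14}.\tag{2}$$

Their argument applies the method of two fuzzy hypotheses to a Gaussian with a random mean. It needs an estimate from [7] for the MMD between Gaussians, a computation with the hyperbolic sine integral, the Chebyshev–Cantelli inequality, and numerical choices of four parameters.

Recently, Cribeiro-Ramallo, Kalinke and Szabó [3, Theorem 3], extending [2], obtained the same rate for characteristic kernels on general topological spaces. They perturb a base measure by a bounded continuous function, bound the Kullback–Leibler divergence, and apply Le Cam's two-point theorem. Their result covers many more kernels, but it does not give (2): it is asymptotic in $n$ and $m$, its constant is unspecified, and its supremum is not restricted to smooth densities.

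**Contributions.** We give a short, self-contained proof of a stronger form of (2). The idea is to keep two Gaussians fixed and vary only their mixture weights. The MMD is then exactly proportional to the change in the weights, while the likelihood ratio obeys a bound that does not involve the components at all. We may therefore make the components as narrow and as distant as we like, and the dimension never enters a computation.

The ingredients have clear precedents. Our pair of hypotheses is a smoothed version of the two-atom pair in [7, Theorem 1], and Remark (c) after Theorem 1 of [8] already notes that the dependence on $d$ can be removed for *discrete* distributions. The pair is also a bounded perturbation of the kind used in [2, 3]. Comparing two hypotheses through the second moment of their likelihood ratio is a classical form of Le Cam's method; see [5] and [9, Chapter 2]. Our contribution is to observe that smoothing the atoms costs nothing, so that these ideas give the full non-asymptotic, dimension-free theorem for $\mathcal P$ in a few lines.

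The results are stated in Section 2 and proved in Section 3. Appendix A, which the proofs do not use, describes the gap in [8].

**Notation.** An estimator $\hat F_{n,m}$ is any measurable real-valued function of the two samples. We write $G(z,\sigma^2I_d)$ for the Gaussian distribution with mean $z$ and covariance $\sigma^2I_d$, and we set

$$N:=\min\{n,m\},\qquad \kappa:=\nu\big((0,\infty)\big).$$

Thus $\kappa>0$ exactly when $k$ is not constant. We use two immediate properties of kernel means: $\mu_P$ is linear in $P$, and $\langle\mu_P,\mu_Q\rangle_{\mathcal H}=\mathbb E\,k(X,Y)$ for independent $X\sim P$ and $Y\sim Q$.

## 2 Main results

We begin with the lower bound, which is proved in Section 3.1.

**Theorem 1.** *Let $k$ be a kernel of the form* (1) *with $\kappa>0$. Then for all $d,n,m\ge1$,*

$$\inf_{\hat F_{n,m}}\sup_{P,Q\in\mathcal P}P^n\times Q^m\left\{\big|\mathrm{MMD}_k(P,Q)-\hat F_{n,m}\big|\ge\frac14\sqrt{\frac\kappa N}\right\}\ge\frac15.\tag{3}$$

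Two remarks relate Theorem 1 to the results of [8].

*(a)* Theorem 1 implies (2). Indeed, $N^{-1/2}=\max\{n^{-1/2},m^{-1/2}\}$, and the hypothesis of (2) gives $\kappa\ge\beta\ge\beta t_0/t_1$. The threshold in (3) is therefore at least $5\sqrt e>8$ times the threshold in (2), and $1/5>1/14$.

*(b)* A Gaussian kernel has $\kappa=1$ for every bandwidth. Hence Theorem 1 also implies [8, Theorem 1], which has threshold $\frac18((d+1)N)^{-1/2}$ and probability $1/5$.

The next result, proved in Section 3.2, shows that $\sqrt\kappa$ is the correct dependence on the kernel.

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$\frac1{20}\sqrt{\frac\kappa N}\;\le\;\inf_{\hat F_{n,m}}\sup_{P,Q\in\mathcal P}\mathbb E\,\big|\mathrm{MMD}_k(P,Q)-\hat F_{n,m}\big|\;\le\;2\sqrt{\frac\kappa N}.$$

*The upper bound holds for the empirical estimator $\mathrm{MMD}_k(P_n,Q_m)$, where $P_n$ and $Q_m$ are the empirical measures of the two samples.*

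## 3 Proofs

### 3.1 Proof of Theorem 1

The problem is symmetric in the two samples, so we assume that $N=n$.

**Step 1: two distant components.** Fix a unit vector $u$. For $\sigma>0$ let $A=G(0,\sigma^2I_d)$ and $B=G(u/\sigma,\sigma^2I_d)$. With $W\sim G(0,2I_d)$, expanding the square gives

$$\|\mu_A-\mu_B\|_{\mathcal H}^2=2\int_{[0,\infty)}\mathbb E\Big[e^{-t\|\sigma W\|^2}-e^{-t\|\sigma W-u/\sigma\|^2}\Big]\,d\nu(t).$$

The expression in brackets lies in $[-1,1]$ and vanishes at $t=0$. For every $t>0$ and every value of $W$, it tends to $1$ as $\sigma\to0$. By dominated convergence, the right-hand side tends to $2\kappa$. We fix $\sigma$ so small that $\|\mu_A-\mu_B\|_{\mathcal H}\ge\sqrt\kappa$.

**Step 2: two close mixtures.** Put

$$Q:=\frac{A+B}2,\qquad P:=Q+\frac{A-B}{2\sqrt n}.$$

Both are convex combinations of $A$ and $B$, so both belong to $\mathcal P$. By linearity,

$$\mathrm{MMD}_k(Q,Q)=0,\qquad \mathrm{MMD}_k(P,Q)=2s,\qquad\text{where }\ s:=\frac{\|\mu_A-\mu_B\|_{\mathcal H}}{4\sqrt n}\ge\frac14\sqrt{\frac\kappa n}.$$

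Let $a$ and $b$ be the densities of $A$ and $B$, and let $h:=(a-b)/(a+b)$. Then $dP/dQ=1+h/\sqrt n$, with $|h|\le1$ and $\int h\,dQ=\frac12\int(a-b)\,dx=0$. The likelihood ratio of $\mathbb P_1:=P^n\times Q^m$ with respect to $\mathbb P_0:=Q^n\times Q^m$ is $L=\prod_{i=1}^n\big(1+h(X_i)/\sqrt n\big)$. By independence,

$$\mathbb E_0L^2=\Big(1+\frac1n\int h^2\,dQ\Big)^n\le\Big(1+\frac1n\Big)^n<3.$$

**Step 3: every estimator fails on one of the two pairs.** Given $\hat F_{n,m}$, consider the event $E:=\{|\hat F_{n,m}|\ge s\}$. If $\mathbb P_0(E)\ge1/5$, then at the pair $(Q,Q)$ the error is at least $s$ with probability at least $1/5$. Otherwise, the Cauchy–Schwarz inequality gives

$$\mathbb P_1(E)=\mathbb E_0[L\mathbf 1_E]\le\sqrt{\mathbb E_0L^2\cdot\mathbb P_0(E)}<\sqrt{3/5}<4/5.$$

Outside $E$ we have $|2s-\hat F_{n,m}|>s$. So at the pair $(P,Q)$ the error exceeds $s$ with probability greater than $1/5$. This proves (3). $\square$

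### 3.2 Proof of Corollary 2

The lower bound follows from (3) and Markov's inequality. The upper bound is the usual variance computation (see, e.g., [1, Theorem 2.22]). The element $\mu_{P_n}$ is an average of $n$ i.i.d. elements of $\mathcal H$ with mean $\mu_P$. Hence, for independent $X,X'\sim P$,

$$\mathbb E\|\mu_{P_n}-\mu_P\|_{\mathcal H}^2=\frac{\mathbb E\,k(X,X)-\mathbb E\,k(X,X')}n=\frac1n\int_{(0,\infty)}\mathbb E\big[1-e^{-t\|X-X'\|^2}\big]\,d\nu(t)\le\frac\kappa n.$$

In the same way, $\mathbb E\|\mu_{Q_m}-\mu_Q\|_{\mathcal H}^2\le\kappa/m$. The triangle inequality and Jensen's inequality now give

$$\mathbb E\,\big|\mathrm{MMD}_k(P,Q)-\mathrm{MMD}_k(P_n,Q_m)\big|\le\sqrt{\kappa/n}+\sqrt{\kappa/m}\le2\sqrt{\kappa/N}.\qquad\square$$

## 4 Discussion

Two simple hypotheses suffice for a dimension-free lower bound on MMD estimation over smooth densities. Up to absolute constants, the minimax risk is $\sqrt{\kappa/\min\{n,m\}}$. We have not optimized these constants. As in [8] and [7, Theorem 8], the Gaussians we use may become narrower as $d$ grows, so we make no claim about classes with uniformly bounded derivatives.

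The proof also covers the kernel mean, because the second distribution $Q$ is the same under both hypotheses. Given an estimator $\hat\mu$ based on $X_1,\dots,X_n$, apply Step 3 to $\hat F_{n,n}:=\|\hat\mu-\mu_Q\|_{\mathcal H}$. For $R\in\{P,Q\}$ we have $|\hat F_{n,n}-\mathrm{MMD}_k(R,Q)|\le\|\hat\mu-\mu_R\|_{\mathcal H}$. So for one of these two distributions, $\|\hat\mu-\mu_R\|_{\mathcal H}\ge\frac14\sqrt{\kappa/n}$ with probability at least $1/5$. This recovers [7, Theorem 8] with two hypotheses in place of exponentially many.

## References

[1] S. Chewi, J. Niles-Weed, and P. Rigollet. Statistical optimal transport. arXiv:2407.18163, 2024.

[2] J. Cribeiro-Ramallo, A. Aich, F. Kalinke, A. B. Aich, and Z. Szabó. The minimax lower bound of kernel Stein discrepancy estimation. arXiv:2510.15058, 2025.

[3] J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

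[4] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

[5] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[6] I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.

[7] I. Tolstikhin, B. K. Sriperumbudur, and K. Muandet. Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research*, 18, 2017. arXiv:1602.04361.

[8] I. Tolstikhin, B. K. Sriperumbudur, and B. Schölkopf. Minimax estimation of maximum mean discrepancy with radial kernels. In *Advances in Neural Information Processing Systems 29*, pages 1930–1938, 2016.

[9] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A The original fuzzy hypotheses

The argument for (2) in [8, Section 3.2] takes $\sigma^2=1/(2t_1d)$ and a constant $c_1>0$. The first sample is drawn either from $G(0,\sigma^2I_d)$ or from $G(\mu,\sigma^2I_d)$. Here $\mu_i=c_1U_i/\sqrt{dnt_1}$, and $U_1,U_2,\dots$ are independent and uniform on $[-1,1]$. The second sample has the same law in both cases.

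By [8, Eq. (10)], the second moment of the likelihood ratio equals $\rho^d$, where

$$\rho:=\mathbb E\,e^{2c_1^2U_1U_2}.$$

With $\mathrm{Shi}$ normalized as in [8, Lemma B.1], we have $\rho=\mathrm{Shi}(2c_1^2)/(4c_1^2)$, and condition (11) of [8] requires $\rho\le1$. However, $U_1U_2$ is centered and not constant, so Jensen's inequality gives $\rho>1$ for every $c_1>0$. The condition therefore fails, and the second moment grows exponentially with $d$.

A sharper analysis of the same two hypotheses would not help. Let $\bar X$ be the mean of the first sample, let $T:=nt_1\|\bar X\|^2$, and let $Z_1,Z_2,\dots$ be standard normal variables, independent of each other and of the $U_i$. Under the two hypotheses, $T$ is distributed as

$$\frac1d\sum_{i=1}^d\frac{Z_i^2}2\qquad\text{and}\qquad\frac1d\sum_{i=1}^d\Big(c_1U_i+\frac{Z_i}{\sqrt2}\Big)^2,$$

respectively. As $d\to\infty$, these converge in probability to $1/2$ and to $1/2+c_1^2/3$. Thresholding $T$ thus separates the hypotheses with error probabilities tending to zero, so a reduction to testing between them cannot give a positive bound uniform in $d$. The statement (2) is nevertheless correct, by Theorem 1 and Remark (a).
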